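# Hedged DP-HyPO: Adaptive Private Hyperparameter Optimization at the Optimal Privacy Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a private model consumes privacy budget, and tuning it adaptively consumes more. The DP-HyPO framework of Wang, Gao, Zhang, Su and Shen lets the sampling density vary between $c$ and $C$ times a prior. For $\varepsilon$-DP training and a negative binomial number of runs with shape $\theta$, it is $(2+\theta)(\varepsilon+\log(C/c))$-DP. We show that replacing the adaptive search, with probability $\beta$, by a suitably shortened random search gives privacy parameter
$$2\varepsilon+\log\Big(1+\frac{1-\beta}{\beta}\cdot\frac Cc\Big).$$
No extra runs are needed, and the length of the adaptive search may be fixed. We prove corresponding guarantees for Rényi and approximate DP. A second variant lowers the coefficient of $\log(C/c)$ from $2+\theta$ to $1+\theta$ with no loss in score. For long searches, we give lower bounds matching both pure DP guarantees, and the main Rényi guarantee at a single order, up to additive constants.

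## 1 Introduction

The accuracy of a differentially private (DP) model depends heavily on its hyperparameters, and every trial of a hyperparameter touches the sensitive data. For random search, the resulting privacy cost is well understood. If the number of runs is suitably randomized and only the best run is released, the search costs a small multiple of one run [6, 9].

Adaptive methods, such as Bayesian optimization, use earlier results to choose the next trial. Liu and Talwar [6] asked whether these can be made private too. Wang et al. [11] answered with DP-HyPO, in which every sampling distribution lies between $c$ and $C$ times a prior.

Write $R=C/c$. Suppose that training satisfies Rényi DP (RDP) with parameters $(\alpha,\varepsilon)$ and $(\hat\alpha,\hat\varepsilon)$, and that the number of runs is $\mathrm{NegBin}(\theta,\gamma)$ with mean $m$. The main theorem of [11] bounds the RDP parameter at order $\alpha$ by
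$$\varepsilon+(1+\theta)\Big(1-\frac1{\hat\alpha}\Big)\hat\varepsilon+\Big(\frac{\alpha}{\alpha-1}+1+\theta\Big)\log R+\frac{(1+\theta)\log(1/\gamma)}{\hat\alpha}+\frac{\log m}{\alpha-1}.\tag{1.1}$$

With geometric stopping ($\theta=1$), adaptivity therefore costs at least $3\log R$ in this bound, which confines the search to distributions close to the prior. This leads us to ask: *How much of that cost is unavoidable?* We show that, if the output may change with a small fixed probability, the right coefficient of $\log R$ is one.

### 1.1 Our Contributions

- **We reduce the coefficient of $\log R$ to one.** Hedged DP-HyPO returns the output of DP-HyPO with probability $1-\beta$ and makes no extra runs. Its guarantees (Theorems 1 and 2) have no factor $1+\theta$ and allow a fixed number of runs. They also extend to optimizers that obey no per-step density constraint.

- **We obtain improvements with no loss in utility.** For DP-HyPO itself, we strictly improve (1.1) whenever $R>1$. With an arbitrarily small fraction of extra runs, we remove one $\log R$, up to an additive constant, while returning a stochastically no worse score (Theorem 3).

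- **We prove matching lower bounds** (Theorems 5 and 6). They also show that the coefficient $2+\theta$ is exact for unmodified DP-HyPO, so lowering it requires changing the algorithm.

The table summarizes the pure DP results for $\theta>0$. In each row, the coefficients of $\varepsilon$ and $\log R$ are optimal in the sense of Section 4.

| Algorithm | Output relative to DP-HyPO | Expected runs | Privacy parameter |
|---|---|---|---|
| DP-HyPO [11] | identical | $m$ | $(2+\theta)\varepsilon+(2+\theta)\log R$ |
| Theorem 3(b) | stochastically no worse | $\le(1+\eta)m$ | $(2+\theta)\varepsilon+(1+\theta)\log R+O_{\theta,\eta}(1)$ |
| Theorem 2 | identical with probability $1-\beta$ | $\le m$ | $2\varepsilon+\log R+\log(1/\beta)$ |

## 2 Preliminaries

### 2.1 Differential Privacy and Adaptive Search

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ differing in one record. We omit $\delta$ when it is zero. It is $(\alpha,\varepsilon)$-RDP if the output densities on all such pairs satisfy $\int p^\alpha p'^{\,1-\alpha}\le e^{(\alpha-1)\varepsilon}$.

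Both notions are preserved by post-processing and by mixing with fixed weights, and $\varepsilon$-DP implies $(\alpha,\varepsilon)$-RDP. By [8, Proposition 10], $(\hat\alpha,\hat\varepsilon)$-RDP implies
$$\Pr[M(D')\in E]\le\big(e^{\hat\varepsilon}\Pr[M(D)\in E]\big)^{1-1/\hat\alpha}.\tag{2.1}$$
We use the order $\hat\alpha$ only through (2.1), which holds trivially at $\hat\alpha=1$.

As in [11], each $\lambda\in\Lambda$ has a base algorithm $M_\lambda$ whose output contains $\lambda$, a model and a real score $q$. Outputs are ranked by score. Ties may be broken by a fixed measurable order, and remaining ties are broken by independent uniform numbers attached to the runs. We write $Q(D,\pi)$ for the law of $M_\lambda(D)$ with $\lambda\sim\pi$. A *prior run* is a draw from $Q(D,\pi^{(0)})$, where $\pi^{(0)}$ is a data-independent prior.

Fix $0<c\le1\le C$. DP-HyPO draws a data-independent integer $T\ge1$, makes $T$ runs and returns the best. The first is a prior run. Each later run uses a distribution $\pi^{(j)}$ with
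$$c\,\pi^{(0)}\le\pi^{(j)}\le C\,\pi^{(0)}.$$
The *update rule* that selects $\pi^{(j)}$ may depend on the history and even on $D$.

We write $m=\mathbb ET$ and assume $\mathbb ET^2<\infty$ and $T\not\equiv1$. For $\theta>-1$ and $\gamma\in(0,1)$, the law $\mathrm{NegBin}(\theta,\gamma)$ is defined by
$$\mathbb E\,w^T=\frac{(1-(1-\gamma)w)^{-\theta}-1}{\gamma^{-\theta}-1},\tag{2.2}$$
with the case $\theta=0$ understood as a limit.

### 2.2 Related Work

Liu and Talwar [6] proved a $3\varepsilon$ bound for random search with geometric stopping. They also showed that a factor of about two is necessary for private selection. Papernot and Steinke [9] developed the generating-function analysis and its RDP form. Koskela, Redberg and Wang [4] extended it to privacy profiles.

For adaptive search, the closest result after [11] that we know of is due to Lochab et al. [7, Proposition 4.1]. For $(\varepsilon,\delta)$-DP base algorithms, they show that DP-HyPO is
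$$\Big(\varepsilon+(1+\theta)\log\big(e^\varepsilon+\tfrac{1-\gamma}{\gamma}\delta\big)+(2+\theta)\log R,\ \ Cm\delta\Big)\text{-DP}.\tag{2.3}$$
Both [11] and [7] bound the law of the winner from above and below, as does our Lemma A.1.

We borrow three further ideas.

- Dropping runs at a shared random rate, and shifting that rate between neighboring datasets, is due to Cohen et al. [1]. We use the geometric form of Ghazi et al. [2]. Their selection algorithms choose from a list of mechanisms fixed in advance.
- Mixing with a fixed reference distribution is familiar in privacy [5, 12] and in defensive importance sampling [3]. Our reference is instead a random search on the private data.
- Our lower bounds combine a packing argument in the style of [6] with Talwar's device [10] of hiding datasets from an oracle algorithm.

## 3 Hedged DP-HyPO: General Framework

The privacy loss of an output compares its probabilities on two datasets. Relative to a suitable random search, adaptivity raises this probability by a factor of at most $R$, but can lower it by a factor of $R^{1+\theta}$. The two effects add up to $(2+\theta)\log R$. An occasional random search puts a floor under every output probability and so removes the second effect.

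### 3.1 The Framework

Let $\mathcal A$ be DP-HyPO, let $N\sim\mathrm{Bin}(T,c)$, and fix $\beta\in(0,1)$ and $s\in(0,1]$. Define
$$\rho=1+\frac{1-\beta}{\beta}R\ \le\ \frac R\beta,\qquad \tau=\frac{\mathbb E[N(N-1)]}{\mathbb EN}.$$
For fixed $T$, we have $\tau=c(T-1)$. For negative binomial $T$, we have $\tau=c(1+\theta)(1-\gamma)/\gamma$.

> **Framework 1: Hedged DP-HyPO**
>
> 1. With probability $1-\beta$, return $\mathcal A(D)$.
> 2. Otherwise, draw a level $k\ge1$ with probability $(\rho-1)\rho^{-k}$.
> 3. Draw $N$, and then $N_k\sim\mathrm{Bin}(N,s^k)$.
> 4. Return the best of $\max\{1,N_k\}$ prior runs.

Only the selected run is released. The branch, the level and the number of runs stay hidden. Since $\max\{1,N_k\}\le T$, hedging adds no training runs.

**Theorem 1.** *Suppose every $M_\lambda$ is $(\alpha,\varepsilon)$-RDP and $(\hat\alpha,\hat\varepsilon)$-RDP, where $\alpha>1$ and $\hat\alpha\ge1$. Set $s=e^{-(1-1/\hat\alpha)\hat\varepsilon}(1+\tau)^{-1/\hat\alpha}$. For every law of $T$ and every update rule, Framework 1 is $(\alpha,\varepsilon')$-RDP with*
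$$\varepsilon'=\varepsilon+\Big(1-\frac1{\hat\alpha}\Big)\hat\varepsilon+\log\Big(1+\frac{1-\beta}{\beta}R\Big)+\frac{1+\log(1+\tau)}{\hat\alpha}+\frac{\log m}{\alpha-1}.$$

The proof, in Appendix A, treats the adaptive search as level $0$. It then compares level $k$ on one dataset with level $k+1$ on its neighbor. The same argument covers pure and approximate DP.

**Theorem 2.** *Suppose every $M_\lambda$ is $(\varepsilon,\delta)$-DP and $(\hat\varepsilon,\hat\delta)$-DP. With $s=1/(e^{\hat\varepsilon}+\hat\delta)$, Framework 1 is*
$$\big(\varepsilon+\hat\varepsilon+\log\rho+(1+\tau)e^{-\hat\varepsilon}\hat\delta,\ \ m\delta\big)\text{-DP}.$$
*In particular, for $\varepsilon$-DP base algorithms and $s=e^{-\varepsilon}$, it is $(2\varepsilon+\log\rho)$-DP.*

As an example, take pure DP, geometric $T$ and $\beta=0.05$. With $C=2$, $c=0.75$ and a total budget of $15$, the bound of [11] leaves about $4.0$ for training, while Theorem 2 leaves about $5.5$. With $\varepsilon=1$ and a total budget of $12$, the admissible ratio $C/c$ rises from about $20$ to about $1159$.

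#### 3.1.1 DP-HyPO as a Special Case, and a Lossless Variant

The bounds above can exceed (1.1), for instance when $R$ is close to one and $\hat\varepsilon$ is small. The next theorem gives one bound that never does, and another that sacrifices no utility.

**Theorem 3.** *Let $T\sim\mathrm{NegBin}(\theta,\gamma)$. Under the assumptions on $M_\lambda$ in Theorem 1, each algorithm below is RDP at order $\alpha$ with parameter*
$$\varepsilon+(1+\theta)\Big[\Big(1-\frac1{\hat\alpha}\Big)\hat\varepsilon+\frac{\log(1/\gamma)}{\hat\alpha}\Big]+\Delta+\frac{\log\bar m}{\alpha-1}.$$
*Under those in Theorem 2, it is $\big(\varepsilon+(1+\theta)\log(e^{\hat\varepsilon}+\frac{1-\gamma}\gamma\hat\delta)+\Delta,\ \bar m\delta\big)$-DP.*

*(a) Run Framework 1 with $s=1$ and any $\beta\in[0,1)$. Then $\bar m=m$ and*
$$\Delta=\log\frac{(1-\beta)R+\beta}{(1-\beta)R^{-1-\theta}+\beta}\ \le\ (2+\theta)\log R.$$

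*(b) Let $\theta>0$, $\eta\in(0,1]$ and $G=C^\theta/\min\{1,\theta\}$. Run DP-HyPO once with probability $1-\eta$, run it twice independently with probability $\eta G/(G+1)$, and otherwise make $T$ prior runs. Return the best output. Then*
$$\bar m=(1+\eta)m,\qquad\Delta=\log\Big(1+\frac{2R^{1+\theta}}{\eta\min\{1,\theta\}}\Big).$$
*This algorithm makes at most $\bar m$ runs in expectation. On every dataset, its score stochastically dominates that of DP-HyPO.*

At $\beta=0$, part (a) concerns DP-HyPO itself. It lowers (1.1) by $(\log R)/(\alpha-1)$ and removes the factor $C$ from the second parameter of (2.3).

### 3.2 A Recipe Without Density Projection

To meet its density constraint, DP-HyPO projects every proposal of the optimizer. With hedging, a random initial design and a bound on expected visits suffice.

**Proposition 4.** *Let $N\ge1$ be data-independent, with $\mathbb EN^2<\infty$ and $N\not\equiv1$. Let $\mathcal A$ make $N$ prior runs, continue with any optimizer and stopping rule, and return the best run. Suppose that, given $N$ and the initial runs, the expected number of later runs in each measurable $\Gamma\subseteq\Lambda$ is at most $(R-1)N\pi^{(0)}(\Gamma)$.*

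*Then Theorems 1 and 2 hold for Framework 1 with this $\mathcal A$, $R$ and $N$. Here $m$ is any data-independent bound on the expected number of runs of $\mathcal A$.*

For example, take a finite $\Lambda$ with the uniform prior and a fixed $N\geq2$. Every optimizer that never repeats a proposal qualifies with $R=1+|\Lambda|/N$, including deterministic ones with early stopping. Likewise, $T$ adaptive runs that satisfy only $\pi^{(j)}\le C\pi^{(0)}$ qualify with $N=T$ and $R=1+C$.

## 4 Optimality of the Guarantees

We consider long searches. Let $m\to\infty$ along a family of laws for which $T/m$ converges in distribution to a random variable $W>0$, and put $F(z)=\mathbb Ee^{-zW}$. Fixed $T$ gives $F(z)=e^{-z}$. By (2.2), $\mathrm{NegBin}(\theta,\gamma)$ with $\theta>0$ and $\gamma\to0$ gives $F(z)=(1+z/\theta)^{-\theta}$.

Throughout this section, $\varepsilon>0$, $C\ge2$ and $c<1$. The hard instances, given in Appendix B, use a finite $\Lambda$, the uniform prior, and an update rule that sees only earlier outputs.

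**Theorem 5.** *(a) Let $\beta\in(0,1)$. Suppose that for every $m$, every update rule and all $\varepsilon$-DP base algorithms, some $\varepsilon'$-DP mechanism $\mathcal H$ satisfies $\Pr[\mathcal H(D)\in E]\ge(1-\beta)\Pr[\mathcal A(D)\in E]$ for all $D$ and $E$. Then*
$$\varepsilon'\ge2\varepsilon+\log\frac{(1-\beta)R\,F(R^{-1/2})}{\beta+F(R^{1/2})}.$$

*(b) Let $\theta>0$. If unmodified DP-HyPO with $T\sim\mathrm{NegBin}(\theta,\gamma)$ is $\varepsilon'$-DP for every $\gamma$, every update rule and all $\varepsilon$-DP base algorithms, then $\varepsilon'\ge(2+\theta)(\varepsilon+\log R)$.*

For fixed $\beta$, the gap between part (a) and Theorem 2 tends to zero as $R\to\infty$. Thus even the additive term $\log\frac{1-\beta}\beta$ is sharp.

One might hope to do better with a different algorithm that matches only the score. A *tuner* receives $D$, may run the base algorithms on any datasets, and returns one of the outputs it observes. It knows the update rule but has only oracle access to the base algorithms. It is *$\beta$-competitive with budget $n$* if it makes at most $n$ runs in expectation and
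$$\Pr[\text{its score}\ge q_0]\ge\Pr[\text{score of DP-HyPO}\ge q_0]-\beta$$
for all $D$ and $q_0$. These requirements, and privacy, must hold for every family of base algorithms in the stated class.

**Theorem 6.** *Fix $c\le1/2$, $S>0$ and $\beta\in[0,1/4]$, and put $\beta'=\beta+F(Se^\varepsilon/64)$. There is a constant $B_F$, depending only on $F$, with the following property. For all sufficiently large $m$, there are a data domain and an update rule for which every $\beta$-competitive tuner with budget $n=Cm/S$ obeys these bounds.*

*(a) If it is $(\varepsilon',1/4)$-DP for $\varepsilon$-DP base algorithms, then*
$$\varepsilon'\ge2\varepsilon+\log(S/\beta')-B_F.$$

*(b) For fixed $\alpha\ge2$ and $\varepsilon\ge1$, if it is $(\alpha,\varepsilon')$-RDP for $(\alpha,\varepsilon)$-RDP base algorithms, then*
$$\varepsilon'\ge\Big(2-\frac1\alpha\Big)\varepsilon+\log\frac S{\beta'}+\frac{\log n}{\alpha}+\frac{\log m}{\alpha-1}-B_F.$$

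Take $c=1/2$, $n=m$ and $\beta\ge F(Ce^\varepsilon/64)$, with $T$ fixed or negative binomial, so that $\tau=O(m)$. Part (b) then matches Theorem 1 at $(\hat\alpha,\hat\varepsilon)=(\alpha,\varepsilon)$ term by term, up to an additive constant.

For negative binomial $T$, $c=1/2$ and budget $2m$, part (a) together with Theorems 2 and 3(b) determines the whole pure DP trade-off. For all $\beta\in[0,1/4]$ and large $m$, the best achievable parameter is
$$2\varepsilon+\log C+\min\Big\{\log\frac1\beta,\ \theta(\varepsilon+\log C)\Big\}+O_\theta(1).$$

## 5 Conclusion

Much of the privacy cost of DP-HyPO comes from the ability of an adaptive search to make an output unlikely. A rare fallback to random search removes that ability, and the remaining $\log R$ is unavoidable.

Two directions remain open. Our lower bounds concern long searches, and for short ones composition can be better, so the optimal transition between the regimes is still to be found. Our results are also purely theoretical, and the best choice of $\beta$ on real tuning tasks calls for experiments.

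## References

[1] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.

[2] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.

[3] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. Technometrics, 1995.

[4] A. Koskela, R. Redberg, Y.-X. Wang. Privacy profiles for private selection. arXiv:2402.06701, 2024.

[5] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[6] J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.

[7] A. Lochab, S. Mysore, M. Cegielski-Johnson, S. Graham, R. Zhang, Z. Lin, S. Chen, L. Yang. Syntheto: Optimizing the utility of differentially private synthetic text with pipeline search. arXiv:2612.11466, 2026.

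[8] I. Mironov. Rényi differential privacy. CSF, 2017.

[9] N. Papernot, T. Steinke. Hyperparameter tuning with Renyi differential privacy. ICLR, 2022.

[10] K. Talwar. Privacy-computation trade-offs in private repetition and metaselection. arXiv:2410.19012, 2024.

[11] H. Wang, S. Gao, H. Zhang, W. J. Su, M. Shen. DP-HyPO: An adaptive private hyperparameter optimization framework. NeurIPS, 2023. arXiv:2306.05734.

[12] Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

## Appendix A: Proofs of the Privacy Guarantees

Fix an ordered pair of neighbors $D,D'$. Let $P=Q(D,\pi^{(0)})$, and let $u=u(y)$ be the $P$-probability of an output ranked above $y$. Let $A$ be the law of $\mathcal A(D)$. Primes denote the same objects on $D'$. We write $hP$ for the measure with density $h$ relative to $P$. We keep the tie-breaking numbers in the output, since discarding them is post-processing.

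For a random count $N$, define $\phi_N(u)=\mathbb E[N(1-u)^{N-1}]$, where $N=0$ contributes zero. The best of $N$ prior runs has law $\phi_N(u)P$ on the event $N\ge1$. Differentiating $\mathbb E(1-u)^{\mathrm{Bin}(N,r)}=\mathbb E(1-ru)^N$ gives
$$\phi_{\mathrm{Bin}(N,r)}(u)=r\,\phi_N(ru).\tag{A.1}$$

### A.1 Technical Lemmas

**Lemma A.1.** *DP-HyPO satisfies*
$$c\,\phi_T(\min\{1,Cu\})P\le A\le C\,\phi_T(cu)P.$$
*In particular, with $N\sim\mathrm{Bin}(T,c)$,*
$$A\le R\,\phi_N(u)P.\tag{A.2}$$

*Proof.* Condition on $T$, and let $Y_1,\dots,Y_T$ be the runs. Given the past, the law of each run lies between $cP$ and $CP$. It therefore falls below a given $y$ with conditional probability between $1-\min\{1,Cu(y)\}$ and $1-cu(y)$.

Given the history through run $i$, all later runs fall below $Y_i$ with probability at most $(1-cu(Y_i))^{T-i}$. Bound the conditional law of $Y_i$ by $CP$ and apply Tonelli's theorem:
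$$\begin{aligned}\Pr[Y_i\in E,\ Y_i\text{ wins}]&\le C\int_E\Pr[Y_1,\dots,Y_{i-1}<y]\,(1-cu(y))^{T-i}\,P(dy)\\&\le C\int_E(1-cu)^{T-1}\,dP.\end{aligned}$$
Sum over $i$ and average over $T$. The lower bound follows in the same way from the opposite estimates. Finally, (A.1) gives (A.2). ∎

The next lemma uses the actual visits of the search, which avoids an extra factor of $C$.

**Lemma A.2.** *Suppose an algorithm runs base algorithms on its input and returns one of the runs. Suppose it makes at most $\bar m$ runs in expectation and visits each $\pi^{(0)}$-null set with probability zero. Assume that, for each ordered pair of neighbors, its output laws satisfy*
$$H\le hP,\qquad H'\ge e^{-\kappa}hP'\tag{A.3}$$
*for some measurable $h\ge0$. If the base algorithms are $(\alpha,\varepsilon)$-RDP, it is $(\alpha,\varepsilon+\kappa+\frac{\log\bar m}{\alpha-1})$-RDP. If they are $(\varepsilon,\delta)$-DP, it is $(\varepsilon+\kappa,\bar m\delta)$-DP.*

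*Proof.* Let $\nu(\Gamma)$ be the expected number of runs with $\lambda\in\Gamma$ on input $D$. Put $m_0=\nu(\Lambda)\le\bar m$, $\bar\pi=\nu/m_0$ and $g=d\nu/d\pi^{(0)}$. An output contains its hyperparameter, so $g$ is also a function of $y$, and
$$gP=m_0\,Q(D,\bar\pi),\qquad gP'=m_0\,Q(D',\bar\pi).$$
The same weights $\bar\pi$ appear in both mixtures, so this pair obeys the privacy bounds of the base algorithms.

The expected number of runs with output in $E$ is $\int_Eg\,dP$, so $H\le gP$. We may therefore replace $h$ by $\min\{h,g\}$ in (A.3). Let $p,p'$ be densities of $P,P'$. The Rényi integral of $H,H'$ is at most
$$\int_{hp>0}(hp)^\alpha(e^{-\kappa}hp')^{1-\alpha}\le e^{(\alpha-1)\kappa}\int_{gp>0}(gp)^\alpha(gp')^{1-\alpha}\le\bar m\,e^{(\alpha-1)(\kappa+\varepsilon)}.$$
Similarly, for every event $E$,
$$H(E)-e^{\varepsilon+\kappa}H'(E)\le\int_Eh\,(p-e^\varepsilon p')\le\int g\,(p-e^\varepsilon p')_+\le\bar m\delta.\qquad∎$$

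**Lemma A.3.** *Suppose (A.2) holds, and $t\in(0,1]$ satisfies $1-su'\ge t(1-u)$ for all $y$. Then Framework 1 satisfies (A.3) with*
$$\kappa=\log\rho+\log(1/s)+\tau\log(1/t).$$

*Proof.* For $r\in[0,1]$,
$$1-rsu'=(1-r)+r(1-su')\ge t(1-ru).$$
Define $N^*$ by $\Pr[N^*=j]=(j+1)\Pr[N=j+1]/\mathbb EN$. Then $\mathbb EN^*=\tau$ and $\phi_N(1-w)=\mathbb E[N]\,\mathbb E[w^{N^*}]$. For $w\in[0,1]$, both $t^j$ and $w^j$ are nonincreasing in $j$. Chebyshev's association inequality and Jensen's inequality give
$$\mathbb E[(tw)^{N^*}]\ge\mathbb E[t^{N^*}]\,\mathbb E[w^{N^*}]\ge t^\tau\,\mathbb E[w^{N^*}].$$
Hence $\phi_N(rsu')\ge t^\tau\phi_N(ru)$.

For $k\ge0$, set $b_k(u)=s^k\phi_N(s^ku)$ and $w_k=(1-\beta)R\rho^{-k}$. Taking $r=s^k$ yields
$$w_{k+1}b_{k+1}(u')\ge e^{-\kappa}\,w_kb_k(u).\tag{A.4}$$

Framework 1 reaches level $k\ge1$ with probability $\beta(\rho-1)\rho^{-k}=w_k$. Let $\zeta$ be the probability that it reaches some level and draws $N_k=0$. This number does not depend on the data. By (A.1),
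$$H=(1-\beta)A+\Big(\zeta+\sum_{k\ge1}w_kb_k(u)\Big)P.$$
Put $h=\zeta+\sum_{k\ge0}w_kb_k(u)$. Then (A.2) gives $H\le hP$. On $D'$, discard the term $(1-\beta)A'$ and apply (A.4). Since $\kappa\ge0$, this gives $H'\ge e^{-\kappa}hP'$. ∎

### A.2 Proofs of the Main Results

**Proof of Theorem 1.** Put $a=1/\hat\alpha$ and $u_0=1/(1+\tau)$. By (2.1) and the weighted AM–GM inequality,
$$su'\le u^{1-a}u_0^a\le(1-a)u+au_0.$$
Therefore
$$1-su'\ge(1-a)(1-u)+a(1-u_0)\ge(1-au_0)(1-u).$$
Take $t=1-au_0$. By concavity $t\ge(1-u_0)^a$, so $\tau\log(1/t)\le a\tau\log(1+1/\tau)\le a$. Lemmas A.1 and A.3 give (A.3) with
$$\kappa\le\log\rho+(1-a)\hat\varepsilon+a\log(1+\tau)+a.$$
Now apply Lemma A.2 with $\bar m=m$. ∎

**Proof of Theorem 2.** Take $t=se^{\hat\varepsilon}=1-s\hat\delta$. Since $u'\le e^{\hat\varepsilon}u+\hat\delta$, we have $1-su'\ge t(1-u)$. Lemma A.3 gives
$$\kappa=\log\rho+\hat\varepsilon+(1+\tau)\log(1+e^{-\hat\varepsilon}\hat\delta).$$
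Apply Lemma A.2 and $\log(1+x)\le x$. ∎

**Proof of Theorem 3.** Let $\ell(u)=\gamma+(1-\gamma)u$. By (2.2), $\phi_T(u)$ is proportional to $\ell(u)^{-1-\theta}$. As in [9], for $r\in[0,1]$ the number $\ell(ru)\ge\gamma$ is the acceptance probability of a randomized test of one prior run. Thus $\ell(ru')/\ell(ru)$ is at most
$$e^{(1-1/\hat\alpha)\hat\varepsilon}\gamma^{-1/\hat\alpha}\quad\text{under RDP},\qquad e^{\hat\varepsilon}+\tfrac{1-\gamma}\gamma\hat\delta\quad\text{under approximate DP}.$$
Let $e^{\kappa_0}$ be the $(1+\theta)$-th power of the relevant bound. Then
$$\phi_T(ru)\le e^{\kappa_0}\phi_T(ru').\tag{A.5}$$
By Lemma A.2, it suffices to verify (A.3) with $\kappa=\kappa_0+\Delta$.

*(a)* Put $b(u)=c\phi_T(cu)$. Since $\ell(\min\{1,Cu\})\le R\,\ell(cu)$, Lemma A.1 gives $R^{-1-\theta}b(u)P\le A\le R\,b(u)P$, and likewise on $D'$. With $\zeta=\beta\Pr[N=0]$,
$$H\le\big[\zeta+((1-\beta)R+\beta)\,b(u)\big]P,\qquad H'\ge\big[\zeta+((1-\beta)R^{-1-\theta}+\beta)\,b(u')\big]P'.$$
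Now use (A.5).

*(b)* Put $R'=Cc^{-1-\theta}$. Since $\ell(cu)\ge c\,\ell(u)$, Lemma A.1 gives $A\le R'\phi_T(u)P$. The better of two independent copies has law at most $2A$. Because $1\le 2G/(G+1)$, on every dataset
$$\frac\eta{G+1}\,\phi_T(u)P\le H\le\frac{\eta+2GR'}{G+1}\,\phi_T(u)P.$$
The ratio of the two constants is $e^\Delta$, so (A.5) gives (A.3). The bound on the expected number of runs is immediate.

It remains to compare scores. Fix $q_0$ and let $v=P(q>q_0)$. Let $X$ and $X_0$ be the probabilities that DP-HyPO and the best of $T$ prior runs, respectively, score at most $q_0$. With $\psi(w)=\mathbb E(1-w)^{T-1}$,
$$X_0=(1-v)\psi(v),\qquad X\ge(1-v)\psi(\min\{1,Cv\}).$$

By (2.2), $\psi(w)$ is proportional to $\ell(w)^{-\theta}\chi(\ell(w))$, where $\chi(l)=(1-l^\theta)/(1-l)$ and $\chi(1)=\theta$. The function $\chi$ is nondecreasing if $\theta\ge1$, and takes values in $[\theta,1]$ if $\theta<1$. Also $\ell(v)\le\ell(\min\{1,Cv\})\le C\ell(v)$. It follows that $X_0\le GX$, and so
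$$X_0\le\min\{1,GX\}\le X\cdot1+(1-X)\cdot GX.$$
Rearranging gives $(GX^2+X_0)/(G+1)\le X$. The new algorithm therefore scores at most $q_0$ with probability
$$(1-\eta)X+\eta\,\frac{GX^2+X_0}{G+1}\le X.\qquad∎$$

**Proof of Proposition 4.** The initial runs contribute at most $\phi_N(u)P$ to $A$. Condition on $N$ and on these runs, and call the best of them $y_*$. The expected number of later runs that lie in $E$ and beat $y_*$ is at most
$$(R-1)N\int_E\mathbf 1\{y>y_*\}\,P(dy).$$
Averaging gives $(R-1)\int_E\mathbb E[N(1-u)^N]\,dP\le(R-1)\int_E\phi_N(u)\,dP$. Hence (A.2) holds. The hypothesis also rules out visits to null sets, and the fallback makes at most $N$ runs. The proofs of Theorems 1 and 2 now apply unchanged. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 The Hard Instances

Take integers $K\ge1$ and $L\ge\max\{2,(C-c)/(2-2c)\}$. Let $\Lambda=[2L]$ with the uniform prior. Choose $D_0\in\mathcal Z^K$, and for $i\in[K]$ let $D_i$ differ from $D_0$ exactly in record $i$. Choose locations $\lambda_0,\dots,\lambda_K\in[L]$. For constants $\xi,z>0$, put
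$$p_0=\frac{4L\xi}{Cm},\qquad p_*=\frac{4Lz}{Cm},$$
and let $p_0\ge p_1\ge p_2>0$. The numbers $L,\xi,z$ stay fixed as $m\to\infty$.

**Base algorithms.** The algorithm $M_\lambda(D)$ tosses a fair coin.

On heads, it returns score $0$ and a random *hint* in $[L]$. One favored element has weight $e^\varepsilon$, and the others have weight $1$. The favored element is $\lambda_i$ if $D=D_i$ for some $0\le i\le K$, and is $1$ otherwise. This branch is $\varepsilon$-DP.

On tails, it returns exactly one of the following, where $d$ denotes Hamming distance:

- Label $i\in[K]$, available only if $\lambda=\lambda_i$. It has probability $p_{\min\{2,d(D,D_i)\}}$ and a score uniform on $[1,2]$.
- Label $0$, available only if $\lambda=\lambda_0$. It has probability $p_*$ on $D_0$ and $e^{-\varepsilon}p_*$ elsewhere, and score $3$.
- A blank with score $0$, which takes the remaining probability.

In the *pure instance*, $K$ is fixed and $p_j=e^{-j\varepsilon}p_0$. Label probabilities change by a factor of at most $e^\varepsilon$ between neighbors, and the blank probability tends to one uniformly. The family is therefore $\varepsilon$-DP for large $m$.

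**Update rule.** Use the prior for the first $\lceil\sqrt m\rceil$ runs, and let $\hat\lambda$ be the most frequent hint. From then on, use the following density relative to the prior: $C$ at $\hat\lambda$, $c$ on the rest of $[L]$, and $2-c-(C-c)/L$ outside $[L]$. These values average to one and lie in $[c,C]$.

On $D_i$, the law of large numbers gives $\hat\lambda=\lambda_i$ with probability $1-o(1)$, uniformly in $i$ and in the instance. Each later run then yields label $i$ with probability $\xi/m$ if $i\ge1$, and $z/m$ if $i=0$. For fixed $r\ge0$,
$$\mathbb E(1-r/m)^{(T-\lceil\sqrt m\rceil)_+}\to F(r).\tag{B.1}$$
Write $A_i$ for the law of DP-HyPO on $D_i$. It follows that
$$A_0(q=3)\ge1-F(z)-o(1),\qquad A_i(q\ge1)\ge1-F(\xi)-o(1)\quad(i\ge1).\tag{B.2}$$
Below, $E_i$ is the event that the output has label $i$, and $H_i$ is the law of the competing mechanism on $D_i$.

### B.2 Proof of Theorem 5

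Use the pure instance with $L>K$ and distinct locations. With probability $1-o(1)$, no label appears in the first phase. On $D_i$ with $i\ge1$, once $\hat\lambda=\lambda_i$, the later runs are i.i.d. They yield label $i$, another positive label, and label $0$ with probabilities $\xi/m$, $\xi'/m$ and $z'/m$, where
$$\xi'=\frac{(K-1)\xi}{Re^{2\varepsilon}},\qquad z'=\frac z{Re^\varepsilon}.$$
A positive label wins exactly when one appears and label $0$ does not. All positive labels have the same score distribution, so (B.1) gives
$$A_i(E_i)\to\frac\xi{\xi+\xi'}\big[F(z')-F(z'+\xi+\xi')\big].\tag{B.3}$$

*(a)* By the hypothesis, privacy and (B.2),
$$(1-\beta)\sum_{i=1}^KA_i(E_i)\le e^{\varepsilon'}\sum_{i=1}^KH_0(E_i)\le e^{\varepsilon'}\big(1-H_0(E_0)\big)\le e^{\varepsilon'}\big(\beta+F(z)+o(1)\big).$$
Let $m\to\infty$, then $\xi\to\infty$, and then $K\to\infty$. By (B.3), the left side tends to $(1-\beta)Re^{2\varepsilon}F(z')$. Take $z=\sqrt R$, so that $z'\le R^{-1/2}$.

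*(b)* Take $K=1$. On $D_0$, a later run yields label $0$ with probability $z/m$ and label $1$ with probability $\xi/(Re^\varepsilon m)$. Arguing as for (B.3),
$$e^{\varepsilon'}\ge\lim_{m\to\infty}\frac{A_1(E_1)}{A_0(E_1)}=\frac{F(z')-F(z'+\xi)}{F(z)-F(z+\xi/(Re^\varepsilon))}.$$
As $\xi\to0$, the right side tends to $Re^\varepsilon\big(\frac{\theta+z}{\theta+z'}\big)^{1+\theta}$. As $z\to\infty$, this tends to $(Re^\varepsilon)^{2+\theta}$. ∎

### B.3 Proof of Theorem 6

Take $L=\lceil C\rceil$ and $z=Se^\varepsilon/64$, and define $\xi$ by $F(\xi)=1/16$. Then $ne^{-\varepsilon}p_*/L=1/16$. We first prove the following claim, and then choose $K,p_1,p_2$.

**Claim.** *Suppose that $n(K-1)p_2/L\le1/16$ and that the families used below belong to the relevant privacy class. Then, for large $m$,*
$$e^{\varepsilon'}\ge K/(8\beta').\tag{B.4}$$

*Proof.* Take a finite $\mathcal Z$ with $|\mathcal Z|\ge32nK+1$, and make the following independent random choices. Draw $D_0$ uniformly, and draw each replacement record uniformly among the other values. Draw $\lambda_0$ uniformly from $[L]$. For $i\ge1$, set $\lambda_i=\sigma(i\bmod L)$, where $\sigma$ is a uniformly random bijection from the residues to $[L]$.

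Fix $i\ge1$ and run the tuner on $D_i$. Consider a *reduced family* in which all labels other than $i$ become blanks, and the favored hint is $1$ on every dataset except $D_i$. This family depends only on $(D_i,\lambda_i)$. Given that pair, the tuner's queries to it are independent of the remaining random choices, and their expected number is at most $n$.

Call a queried dataset *lucky* if it agrees with $D_0$ in record $i$, or with $D_j$ in record $j$ for some $j\notin\{0,i\}$. A fixed query is lucky with conditional probability at most $K/(|\mathcal Z|-1)$. A dataset that is not lucky differs from $D_0$ and is at distance at least two from every such $D_j$. On it, the two families differ only through the deleted labels.

Given $\lambda_i$, the expected number of other positive labels at any fixed $\lambda$ is at most $(K-1)/(L-1)$. Indeed, at most $(K-1)/L$ of them share the location $\lambda_i$, and each remaining one is uniform on the other $L-1$ locations.

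Couple the executions against the true and reduced families until an answer differs. A union bound over the queries of the reduced execution shows that this happens with probability at most
$$n\Big[\frac K{|\mathcal Z|-1}+\frac{(K-1)p_2}{2(L-1)}+\frac{e^{-\varepsilon}p_*}{2L}\Big]\le\frac1{32}+\frac1{16}+\frac1{16}.$$
If no answer differs, the only label observed is $i$. Competitiveness and (B.2) therefore give, on average over the instance and for large $m$,
$$\mathbb E\,H_i(E_i)\ge\frac{15}{16}-\frac14-\frac5{32}-o(1)\ge\frac12.$$

On $D_0$, competitiveness at threshold $3$ gives $\sum_{i\ge1}H_0(E_i)\le\beta'+o(1)\le2\beta'$. Thus $\mathbb E\,H_0(E_i)\le2\beta'/K$ for some $i\geq 1$. Apply privacy to $D_0,D_i$ and average over the instance. In case (a),
$$\tfrac12\le2\beta'e^{\varepsilon'}/K+\tfrac14.$$
In case (b), inequality (2.1) and Jensen's inequality give
$$\tfrac12\le(2\beta'e^{\varepsilon'}/K)^{1-1/\alpha}.$$
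Each implies (B.4), the second because $\alpha\ge2$. ∎

*Part (a).* Use the pure instance with $K=\lceil Se^{2\varepsilon}/(64\xi)\rceil$. Both the true and the reduced families are $\varepsilon$-DP for large $m$, and
$$n(K-1)p_2/L=4(K-1)\xi e^{-2\varepsilon}/S\le1/16.$$
By (B.4), $\varepsilon'\ge2\varepsilon+\log(S/\beta')-\log(512\xi)$.

*Part (b).* Set $\omega=e^\varepsilon/4$ and $v=1/(16n)$, and choose
$$p_1=\frac{p_0^{\alpha/(\alpha-1)}}\omega,\qquad J=\Big\lfloor\frac{(\omega v)^{1-1/\alpha}}{p_1}\Big\rfloor,\qquad p_2=\frac vJ,\qquad K=JL.$$
Both $p_0$ and $v$ are of order $1/m$. Hence $J\to\infty$, while $p_1/p_0$, $p_2/p_1$ and $Jp_1$ all tend to zero. Also $nKp_2/L=1/16$.

We check RDP for the tails branch. Each hyperparameter carries at most $J$ positive labels, so the total label probability is $o(1)$. For an ordered pair of neighbors, split the Rényi sum as follows:

- The blank, label $0$, and all labels that are no more likely on the first dataset contribute $1+o(1)$ in total.
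- At most one label has probabilities $(p_0,p_1)$. It contributes $p_0^\alpha p_1^{1-\alpha}=\omega^{\alpha-1}$.
- At most $J$ labels have probabilities $(p_1,p_2)$. They contribute at most $(Jp_1)^\alpha v^{1-\alpha}\le\omega^{\alpha-1}$.

These cases are exhaustive, because $d(D,D_i)$ changes by at most one. Since $\alpha\ge2$ and $\varepsilon\ge1$, for large $m$ the sum is at most
$$1+o(1)+\tfrac12e^{(\alpha-1)\varepsilon}\le e^{(\alpha-1)\varepsilon}.$$
Mixing with the hint branch preserves $(\alpha,\varepsilon)$-RDP. The same check covers the reduced families.

Finally, $Lv/p_0=S/(64\xi)$ and $p_0\le8\xi/m$. Therefore
$$K\ge\frac L2\cdot\frac{(\omega v)^{1-1/\alpha}}{p_1}\ge\frac S{128\xi}\Big(\frac{e^\varepsilon}4\Big)^{2-1/\alpha}(16n)^{1/\alpha}\Big(\frac m{8\xi}\Big)^{1/(\alpha-1)}.$$
Substitute this into (B.4) and take logarithms. Since $\alpha\ge2$, the additive constant is bounded in terms of $\xi$ alone, and $\xi$ depends only on $F$. ∎
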